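\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Gradient Descent with Markov Chain Estimators Finds Representable Ground States along Gapped Stoquastic Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Monte Carlo is run in order to find ground states. Its general convergence theory, however, yields only stationary points or points of small variance, and it assumes that the sampler mixes. We prove that along a gapped path of Hamiltonians without a sign problem, an ansatz that can represent the ground states can also be trained to find them. Suppose that the path starts from a known state, and that every ground state on it is inverse-polynomially close to some unknown exponential-family wavefunction with polynomially bounded parameters. Then a classical algorithm samples the final ground state and estimates its observables in polynomial time. No assumption is made on mixing times, the energy landscape, the Fisher matrix, or the continuity of the optimal parameters. The algorithm applies stochastic gradient descent to a one-sided, convex penalty on the local energy. Its samples come from a forward and a backward Markov chain, which together draw exactly from a state lying pointwise below a bounded multiple of the true imaginary-time evolution. As a result, learning errors add up instead of compounding. For an arbitrary ansatz, including a neural network, we obtain a number of Hamiltonian queries that is polynomial in the description length of the ansatz.
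\end{abstract}

\section{Introduction}

We consider the stochastic optimization problem behind variational Monte Carlo (VMC). Let $H$ be a Hamiltonian on a finite but exponentially large configuration space $\X$, and let $\Psi_\theta$ be a family of trial wavefunctions. VMC looks for the ground state of $H$ by solving
\begin{equation}\label{eq:vmc}
\min_{\theta\in\Theta}\ \E_{x\sim\pi_\theta}[E_\theta(x)],\qquad
\pi_\theta\propto\Psi_\theta^2,\qquad E_\theta(x)=\frac{(H\Psi_\theta)(x)}{\Psi_\theta(x)},
\end{equation}
where $E_\theta$ is the local energy. The method rests on the expectation that a ground state which the ansatz can represent can also be found. Two difficulties stand in the way of a proof. The objective is not convex, and the Markov chain Monte Carlo (MCMC) sampler for $\pi_\theta$ may mix exponentially slowly.

Li, Chen, Chen and Wen \cite{li} analyze stochastic gradient descent (SGD) for \eqref{eq:vmc} when all the chains have a common spectral gap. Under a further condition on the noise, they reach an approximate second-order stationary point or a point where $E_\theta$ has small variance. The former may be a poor local minimum, and the latter may be an excited state. Stationarity guarantees are also known for exact samples \cite{abrahamsen}, for heavy-tailed estimators \cite{grohs}, and for stochastic reconfiguration with momentum \cite{wang}. None of these results bounds the distance to the ground state.

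Some global information is needed for such a bound, since unstructured search is a ground-state problem with a very simple ground state. The standard form of this information is a gapped path that joins $H$ to an easy Hamiltonian. We study paths that are stoquastic, meaning that the off-diagonal entries are nonpositive. Bravyi and Terhal \cite{bt} simulate them in polynomial time in the frustration-free case, where amplitude ratios can be read off the local terms. Bravyi \cite{bravyi} analyzes projector Monte Carlo when a guiding state is supplied as a witness. For general gapped stoquastic paths, Hastings \cite{hastings} and Gily\'en, Hastings and Vazirani \cite{ghv} prove superpolynomial classical query lower bounds. Learning the guide from earlier samples \cite{pilati} and annealing a variational state \cite{hibat} are established heuristics. Adiabatic warm starts have also been analyzed for variational quantum eigensolvers \cite{puig,zunkovic}, where a quantum computer supplies the samples. To our knowledge, no earlier result derives a classical polynomial-time algorithm from the mere existence of good parameters along the path.

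The main obstacle is feedback. Each guide is fitted to samples produced by earlier guides. The usual estimates for learning and for sampling each lose a polynomial factor, and these factors multiply along the path. We remove this feedback, and our contributions are the following.

\begin{enumerate}
\item \textbf{Exact sampling without mixing.} Any sequence of killed Markov kernels defines a wavefunction. Theorem \ref{thm:sample} shows that one forward walk, one backward walk and one coin flip sample its square exactly. The same walks estimate its observables with bounded variance.
\item \textbf{Convergence to the ground state in polynomial time.} Theorem \ref{thm:main} is the main result. If an exponential family approximates the ground states along a gapped stoquastic path, then a sequence of convex SGD runs finds them. The running time does not depend on $|\X|$ except through the cost of queries.
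\item \textbf{General ansatzes, verification and gapless Hamiltonians.} For any ansatz, we reduce the problem to empirical minimization over polynomially many samples. A run can be verified without trusting the ansatz. For a single Hamiltonian, a trial state with inverse-polynomial overlap replaces both the path and the gap when only the energy is wanted and the ansatz is accurate pointwise.
\end{enumerate}

Several ingredients come from earlier work. Bounding the ground energy by the smallest local energy is due to Barta \cite{barta}, and Mouchet \cite{mouchet} optimizes this bound over trial states. Imposing such constraints on samples parallels approximate linear programming \cite{dfvr}, whose guarantees require a sampling law built from the optimal policy. Our penalty has the form introduced by Rockafellar and Uryasev \cite{ru}, and training one kernel per step follows Ross and Bagnell \cite{rb}. Stahlke \cite{stahlke} combines a forward and a backward chain to estimate matrix elements of operator products, and Theorem \ref{thm:sample}(3) is a variant of his idea. Our sampler resembles Neal's tempered transitions \cite{neal} with Barker's acceptance rule \cite{barker}.

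Section \ref{sec:alg} presents the loss and the algorithm. Section \ref{sec:conv} analyzes the sampler and proves the main theorem. Section \ref{sec:relax} relaxes its assumptions.

\section{SGD with round-trip estimators}\label{sec:alg}

Vectors are functions on $\X$ with the Euclidean norm. Products, squares and inequalities of vectors are pointwise. Matrices carry the operator norm, and $[t]_+=\max\{t,0\}$. Running times count queries and real arithmetic operations.

\begin{assumption}\label{asm:path}
The real symmetric matrices $H(s)$, $s\in[0,1]$, have the following properties.
\begin{enumerate}
\item[(1)] The off-diagonal entries are nonpositive, $\norm{H(s)}\le1$, and $\norm{H(s)-H(s')}\le|s-s'|$. Each row of $A(s):=2I-H(s)$ has at most $D$ nonzero entries, which are listed by one row query.
\item[(2)] The lowest eigenvalue $E_0(s)$ is simple and is separated from the other eigenvalues by at least $\Delta\in(0,1]$. Its nonnegative unit eigenvector is denoted by $\psi(s)$.
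\item[(3)] We can sample from $\psi(0)^2$ and evaluate $\psi(0)$ at any configuration.
\end{enumerate}
\end{assumption}

The norm bounds are a normalization. After rescaling, a local stoquastic path on $N$ spins with polynomially bounded norm and derivative and an inverse-polynomial gap has $D,\Delta^{-1}\le\mathrm{poly}(N)$. No geometry or frustration-freeness is required. We will repeatedly use the facts that $A=A(s)$ has nonnegative entries and spectrum in $[1,3]$. In particular,
\begin{equation}\label{eq:A}
A(x,x)\ge1,\qquad \sum_yA(x,y)^2\le9 .
\end{equation}

\subsection{A convex loss for the local energy}

Let $T:\X\to\R^d$ be a known feature map, scaled so that $\norm{T(x)-T(y)}\le1$ whenever some $A(s)(x,y)$ is nonzero. For $B\ge1$ we use the exponential family
\[
\Psi_\theta(x)=e^{\theta^{\mathrm T}T(x)},\qquad\theta\in\Theta=\{\theta\in\R^d:\norm{\theta}\le B\}.
\]
It includes Jastrow states, positive correlator product states, and networks for $\log\Psi$ in which only the last layer is trained. With $E_{s,\theta}$ the local energy for $H(s)$, define
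\begin{equation}\label{eq:f}
f_{s,\theta}(x)=\log\big(2-E_{s,\theta}(x)\big)=\log\sum_yA(s)(x,y)\,e^{\theta^{\mathrm T}(T(y)-T(x))}.
\end{equation}
This function is convex in $\theta$. Its gradient is an average of the vectors $T(y)-T(x)$, so it has norm at most one.

The local energy of an exact ground state is constant. The variance penalizes deviations from a constant on both sides, and it is not convex. However,
\[
\sum_x\psi(s)(x)\,\Psi_\theta(x)\,\big(E_{s,\theta}(x)-E_0(s)\big)=0
\]
with nonnegative weights, so high local energies must be balanced by low ones. We therefore penalize only the low ones, through the hinge $[f_{s,\theta}(x)-\tau]_+$. The threshold $\tau$ is learned together with $\theta$, and the hinge is jointly convex in the two.

\subsection{Gradient approximation using round trips}

Divide the path into $K$ stages. Write $A_j=A(j/K)$, $\psi_j=\psi(j/K)$ and $f_{j,\theta}=f_{j/K,\theta}$, and let $\lambda_j=2-E_0(j/K)\in[1,3]$ be the largest eigenvalue of $A_j$. Stage $j$ chooses a pair $(\theta_j,\tau_j)\in\Theta\times[0,2]$, which defines the kernel
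\begin{equation}\label{eq:P}
P_j(x,y)=A_j(x,y)\,\frac{\Psi_{\theta_j}(y)}{\Psi_{\theta_j}(x)}\,e^{-\max\{f_{j,\theta_j}(x),\,\tau_j\}} .
\end{equation}
By \eqref{eq:f}, its rows sum to at most one. A walker is killed with the remaining probability. The wavefunction after $k$ stages is
\begin{equation}\label{eq:w}
w_k=S_k\cdots S_1\psi_0,\qquad S_j(x,y)=\sqrt{P_j(x,y)P_j(y,x)} .
\end{equation}
It is stored only through the pairs $(\theta_j,\tau_j)$.

Let $\Omega_k(x)$ be the set of paths $\omega=(x_0,\dots,x_k)$ with $x_k=x$, $\psi_0(x_0)>0$ and $A_j(x_{j-1},x_j)>0$ for all $j$. For such a path put
\[
F(\omega)=\psi_0(x_0)^2\prod_{j=1}^kP_j(x_{j-1},x_j),\qquad
G(\omega)=\prod_{j=1}^kP_j(x_j,x_{j-1}),\qquad
Z(\omega)=\sqrt{\frac{F(\omega)}{G(\omega)}}.
\]
A \emph{forward walk} starts from $\psi_0^2$ and applies $P_1,\dots,P_k$. It produces $\omega$ with probability $F(\omega)$. A \emph{backward walk} from $x$ applies $P_k,\dots,P_1$, and is also killed if it ends at a zero of $\psi_0$. It produces $\omega\in\Omega_k(x)$ with probability $G(\omega)$. Either walk, together with its value of $Z$, costs $O(k)$ row queries.

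\begin{definition}[round trip]
Run a forward walk $\omega$ of length $k$, and then an independent backward walk $\omega'$ from its endpoint $x$. If both survive, return $x$ with probability $Z(\omega')/(Z(\omega)+Z(\omega'))$. In all other cases return nothing.
\end{definition}

Once the first $j-1$ stages are fixed, stage $j$ minimizes the convex function
\begin{equation}\label{eq:L}
\Lc_j(\theta,\tau)=\tau+\kappa\,\ell_j(\theta,\tau),\qquad
\ell_j(\theta,\tau)=\sum_{x,y}w_{j-1}(x)^2A_j(x,y)^2\,[f_{j,\theta}(y)-\tau]_+ ,
\end{equation}
where $\kappa\ge1$ is a penalty weight. The hinge is evaluated at the neighbors $y$ of a sample, so that the next kernel is trained on the configurations that it is about to reach. If a round trip of length $j-1$ returns $x$, the stochastic gradient is
\begin{equation}\label{eq:g}
\hat g=(0,1)+2\kappa\sum_yA_j(x,y)^2\,\mathbf 1\{f_{j,\theta}(y)>\tau\}\,\big(\nabla_\theta f_{j,\theta}(y),\,-1\big).
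\end{equation}
If it returns nothing, then $\hat g=(0,1)$.

\begin{algorithm}[ht]
\caption{Round-trip SGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The number of stages $K$, the number of iterations $n$, the weight $\kappa$ and the stepsize $\alpha$.
\FOR{$j=1,\dots,K$}
\STATE Set $\xi_1=(0,0)\in\Theta\times[0,2]$.
\FOR{$i=1,\dots,n$}
\STATE Run a fresh round trip of length $j-1$, and compute $\hat g_i$ at $\xi_i$ from \eqref{eq:g}.
\STATE Let $\xi_{i+1}$ be the projection of $\xi_i-\alpha\hat g_i$ onto $\Theta\times[0,2]$.
\ENDFOR
\STATE Set $(\theta_j,\tau_j)=n^{-1}\sum_{i=1}^n\xi_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis of round-trip SGD}\label{sec:conv}

We first state what is required of the ansatz. We then show that round trips give unbiased gradients, and finally control how the errors of the stages accumulate.

\subsection{Assumptions}

\begin{assumption}\label{asm:rep}
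There are $\epsilon_0\ge0$ and $M\ge1$ such that, for every $s\in[0,1]$, some $\theta\in\Theta$ satisfies
\[
\Big\|\frac{\Psi_\theta}{\norm{\Psi_\theta}}-\psi(s)\Big\|\le\epsilon_0,\qquad\max_xf_{s,\theta}(x)\le M .
\]
\end{assumption}

These parameters are unknown to the algorithm and may jump as $s$ varies. The second inequality is no restriction, because it always holds with $M=B+\log(3D)$. We keep $M$ separate because it is only the logarithm of a bound on the local energy and is often much smaller than $B$. The required accuracy $\epsilon_0$ will depend on $M$, but not otherwise on $B$ or $d$.

Neither assumption can be dropped. Under Assumption \ref{asm:path} alone, there are paths on $N$ bits with $D,\Delta^{-1}\le\mathrm{poly}(N)$ for which every classical algorithm needs $\exp(N^{\Omega(1)})$ queries \cite{ghv}. To see that a path is needed, let $\X=\{\pm1\}^N$ and $H=-e_ze_z^{\mathrm T}$ for a hidden $z\in\X$. This Hamiltonian has gap one. With $T(x)=x$, its ground state is represented to accuracy $\epsilon_0$ by $\theta=O(\log(N/\epsilon_0))\,z$. Yet finding $z$ takes $\Omega(2^N)$ row queries.

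\subsection{Analysis of the sampler}

The following theorem holds for arbitrary pairs $(\theta_j,\tau_j)$, however badly they were chosen.

\begin{theorem}\label{thm:sample}
Let $w_k$ be defined by \eqref{eq:w}.
\begin{enumerate}
\item[(1)] We have $\norm{w_k}\le\norm{w_{k-1}}\le\dots\le\norm{w_0}=1$.
\item[(2)] A round trip of length $k$ returns $x$ with probability exactly $w_k(x)^2/2$.
\item[(3)] Let $O$ be a real matrix whose rows can be listed. Run a forward walk $\omega$ with endpoint $x$. From each $y$ with $O(x,y)\ne0$, run an independent backward walk, and let $Z_y$ be its value of $Z$, or zero if it is killed. Put $Y=Z(\omega)^{-1}\sum_yO(x,y)Z_y$, or $Y=0$ if the forward walk is killed. Then
\[
\E[Y]=\ip{w_k}{Ow_k},\qquad\E[Y^2]\le2\norm{O}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For any vectors $p$ and $q$, the Cauchy--Schwarz inequality gives
\[
\ip{p}{S_jq}^2\le\sum_{x,y}p(x)^2P_j(x,y)\cdot\sum_{x,y}q(y)^2P_j(y,x)\le\norm{p}^2\norm{q}^2 .
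\]

(2) Put $W=\sqrt{FG}$. Then $F=WZ$, $G=W/Z$ and $\sum_{\omega\in\Omega_k(x)}W(\omega)=w_k(x)$. The probability of returning $x$ is
\[
\sum_{\omega,\omega'\in\Omega_k(x)}F(\omega)G(\omega')\frac{Z(\omega')}{Z(\omega)+Z(\omega')}
=\sum_{\omega,\omega'\in\Omega_k(x)}W(\omega)W(\omega')\frac{Z(\omega)}{Z(\omega)+Z(\omega')} .
\]
Exchange $\omega$ and $\omega'$ and average the two expressions. The last fraction becomes $1/2$, so the sum is $w_k(x)^2/2$.

(3) Let $\mu(y)=\sum_{\Omega_k(y)}F$, so that $\sum_y\mu(y)\le1$. Since $GZ=W$ and $GZ^2=F$, we have $\E[Z_y]=w_k(y)$ and $\E[Z_y^2]=\mu(y)$. The identity $F/Z=W$ gives the mean of $Y$. Since $F/Z^2=G$ and $\sum_{\Omega_k(x)}G\le1$, independence gives
\[
\E[Y^2]\le\sum_x\Big((Ow_k)(x)^2+\sum_yO(x,y)^2\mu(y)\Big)\le2\norm{O}^2 .\qedhere
\]
\end{proof}

Each stage is therefore an ordinary convex stochastic program with independent, unbiased gradients. We include the standard estimate \cite{njls} to fix the constants.

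\begin{lemma}\label{lem:sgd}
Let $\delta\in(0,1/3]$ and $\alpha=(B+2)/(27\kappa\sqrt n)$. With probability at least $1-\delta$, every stage $j\le K$ of Algorithm \ref{alg} satisfies
\[
\Lc_j(\theta_j,\tau_j)-\min_{\Theta\times[0,2]}\Lc_j\le189\,\kappa(B+2)\sqrt{\frac{\log(K/\delta)}{n}} .
\]
\end{lemma}

\begin{proof}
Condition on the earlier stages, and let $\xi^*$ minimize $\Lc_j$. Put $\Gamma=27\kappa$ and $R=B+2$. The domain lies in the ball of radius $R$ about the origin, and \eqref{eq:A} gives $\norm{\hat g_i}\le1+18\sqrt2\kappa\le\Gamma$. Summing the inequalities
\[
\norm{\xi_{i+1}-\xi^*}^2\le\norm{\xi_i-\xi^*}^2-2\alpha\ip{\hat g_i}{\xi_i-\xi^*}+\alpha^2\Gamma^2
\]
yields $\sum_i\ip{\hat g_i}{\xi_i-\xi^*}\le\Gamma R\sqrt n$. By Theorem \ref{thm:sample}(2), the conditional mean $g_i$ of $\hat g_i$ is a subgradient of $\Lc_j$ at $\xi_i$. The martingale differences $\ip{g_i-\hat g_i}{\xi_i-\xi^*}$ are bounded by $4\Gamma R$. By Azuma's inequality, their sum exceeds $4\Gamma R\sqrt{2n\log(K/\delta)}$ with probability at most $\delta/K$. Outside this event, convexity bounds the error of the averaged iterate by $7\Gamma R\sqrt{\log(K/\delta)/n}$. A union bound over $j$ finishes the proof.
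\end{proof}

\subsection{Convergence to the ground state}

Fix an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1/3]$. The parameters are collected in Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|l|}
\hline
Parameter & Value & Role\\ \hline
$\gamma$ & $\Delta/3$ & contraction per stage\\ \hline
$\eta$ & $\epsilon^2/8$ & budget for lost overlap\\ \hline
$\kappa$ & $576D/\gamma$ & penalty weight\\ \hline
$K$ & $\lceil720\kappa M/(\gamma^4\eta)\rceil$ & number of stages\\ \hline
$n$ & $\lceil(378\kappa(B+2)K/\eta)^2\log(K/\delta)\rceil$ & iterations per stage\\ \hline
$\alpha$ & $(B+2)/(27\kappa\sqrt n)$ & stepsize\\ \hline
\end{tabular}
\caption{Parameters of Algorithm \ref{alg}.}\label{tab}
\end{table}

Let $\hat A_j=A_j/\lambda_j$. This matrix is positive semidefinite, fixes $\psi_j$, and has norm at most $1-\gamma$ on $\psi_j^\perp$. Assumption \ref{asm:path}(1) gives $\norm{(A_j-\lambda_jI)\psi_{j-1}}\le2/K$. Hence the component of $\psi_{j-1}$ orthogonal to $\psi_j$ has norm at most $2/(K\Delta)$. Since $\ip{\psi_{j-1}}{\psi_j}\ge0$, it follows that
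\begin{equation}\label{eq:rot}
\norm{\psi_j-\psi_{j-1}}\le\frac{2\sqrt2}{K\Delta}\le\zeta:=\frac1{K\gamma}.
\end{equation}

We compare $w_k$ with the exact evolution $v_k=\hat A_k\cdots\hat A_1\psi_0$. Put
\[
c_k=\prod_{j=1}^k\lambda_je^{-\tau_j},\qquad u_k=\frac{w_k}{c_k},\qquad
b_j=1-\exp\big(-\tfrac12[f_{j,\theta_j}-\tau_j]_+\big).
\]
By \eqref{eq:P}, $S_j(x,y)=e^{-\tau_j}(1-b_j(x))A_j(x,y)(1-b_j(y))$. Since $0\le b_j\le1$, we obtain
\begin{equation}\label{eq:dom}
u_j=(1-b_j)\,\hat A_j\big((1-b_j)u_{j-1}\big),\qquad 0\le u_j\le v_j,\qquad\norm{u_j}\le\norm{v_j}\le1 .
\end{equation}
Thus, apart from the scalar $c_j$, a poor guide can only delete amplitude from the exact evolution. We abbreviate
\[
\ell_j=\ell_j(\theta_j,\tau_j),\qquad\Lambda_k=\kappa\sum_{j=1}^k\ell_j .
\]

The next lemma removes the feedback. The loss attainable at stage $j$ depends on the earlier errors only through $c_{j-1}$.

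\begin{lemma}\label{lem:comp}
Let Assumptions \ref{asm:path} and \ref{asm:rep} hold, and put $h=\zeta/\gamma$. For every $j$ there is $\theta^*\in\Theta$ such that
\[
\ell_j(\theta^*,\log\lambda_j)\le18\,c_{j-1}^2\big(\epsilon_0+M(h+\epsilon_0)^2\big).
\]
\end{lemma}

\begin{proof}
Take $\theta^*$ from Assumption \ref{asm:rep} at $s=j/K$. Put $\Psi=\Psi_{\theta^*}/\norm{\Psi_{\theta^*}}$ and $q=[f_{j,\theta^*}-\log\lambda_j]_+$. Then $0\le q\le M$. Moreover, $\log t\le t-1$ gives $q\le|\hat A_j\Psi-\Psi|/\Psi$, so
\[
\sum_y\Psi(y)^2q(y)\le\norm{(\hat A_j-I)\Psi}=\norm{(\hat A_j-I)(\Psi-\psi_j)}\le\epsilon_0 .
\]
Let $d_j$ be the distance from $v_j$ to the line $\R\psi_j$. We have $d_0=0$, and \eqref{eq:rot} gives $d_j\le(1-\gamma)(d_{j-1}+\zeta)$. Hence $d_j\le h$. As $\ip{v_j}{\psi_j}\le1$, there is a vector $e\ge0$ with $v_j\le\Psi+e$ and $\norm{e}\le h+\epsilon_0$. By nonnegativity and \eqref{eq:dom},
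\[
\sum_xw_{j-1}(x)^2A_j(x,y)^2\le(A_jw_{j-1})(y)^2\le9c_{j-1}^2v_j(y)^2\le18c_{j-1}^2\big(\Psi(y)^2+e(y)^2\big).
\]
Multiply by $q(y)$ and sum over $y$.
\end{proof}

We next show that the training loss controls the deleted amplitude.

\begin{lemma}\label{lem:cut}
Put $r_j=\hat A_ju_{j-1}-u_j$ and $\sigma_j=\sqrt{2D\ell_j}/c_{j-1}$. Then $\norm{r_j}\le\sigma_j$. If $u_{j-1}=a\psi_j+z$ with $z\perp\psi_j$, then
\[
a\ip{r_j}{\psi_j}\le\tfrac12\sigma_j^2+\sigma_j\norm{z}.
\]
\end{lemma}

\begin{proof}
Write $u=u_{j-1}$, $u'=\hat A_ju$ and $b=b_j$. By \eqref{eq:A} and the Cauchy--Schwarz inequality over a row,
\[
u(y)^2+u'(y)^2\le(1+D)\sum_xA_j(x,y)^2u(x)^2 .
\]
Since $b\le\frac12\min\{2,[f_{j,\theta_j}-\tau_j]_+\}$, it follows that
\[
m:=\sum_yb(y)\big(u(y)^2+u'(y)^2\big)\le\frac{D\ell_j}{c_{j-1}^2}=\frac{\sigma_j^2}{2}.
\]
Because $b^2\le b$, we also have $\norm{bu}+\norm{bu'}\le\sqrt{2m}\le\sigma_j$. By \eqref{eq:dom},
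\[
0\le r_j=\hat A_j(bu)+b\,\hat A_j\big((1-b)u\big)\le\hat A_j(bu)+bu' .
\]
This proves $\norm{r_j}\le\sigma_j$. Finally, $a\ge0$ and $a\psi_j=u-z=u'-\hat A_jz$, so
\[
a\ip{r_j}{\psi_j}\le\ip{bu}{u-z}+\ip{bu'}{u'-\hat A_jz}\le m+\sigma_j\norm{z}.\qedhere
\]
\end{proof}

The gap keeps the component $z$ small. The total loss of overlap is therefore linear in the training losses, with no square root.

\begin{lemma}\label{lem:track}
Let Assumption \ref{asm:path} hold, and use the parameters in Table \ref{tab}. If $c_j\ge1/2$ for all $j<k$ and $\Lambda_k\le2$, then
\[
\ip{u_k}{\psi_k}\ge1-\eta-\Lambda_k/16 .
\]
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is clear. Put $a_j=\ip{u_j}{\psi_j}$. The hypotheses pass to smaller indices, so we may assume that $a_j\ge3/4$ for $j<k$.

For $1\le j\le k$, write $u_{j-1}=a\psi_j+z$ with $z\perp\psi_j$, and put $t_j=\norm{z}\le1$. By \eqref{eq:rot},
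\[
a_{j-1}=a\ip{\psi_j}{\psi_{j-1}}+\ip{z}{\psi_{j-1}-\psi_j}\le a+\zeta t_j .
\]
In particular $a\ge1/2$, since $\zeta\le1/4$. As $a_j=a-\ip{r_j}{\psi_j}$, Lemma \ref{lem:cut} gives
\begin{equation}\label{eq:step}
a_{j-1}-a_j\le\sigma_j^2+(2\sigma_j+\zeta)t_j .
\end{equation}
The distance from $u_j$ to $\R\psi_j$ is at most $(1-\gamma)t_j+\sigma_j$. Therefore
\[
t_1\le\zeta,\qquad t_{j+1}\le(1-\gamma)t_j+\sigma_j+\zeta .
\]
Let $U^2=\sum_{j\le k}\sigma_j^2$ and $V^2=k\zeta^2$. The triangle inequality in $\R^k$ yields $(\sum_{j\le k}t_j^2)^{1/2}\le(U+V)/\gamma$. Summing \eqref{eq:step} and applying the Cauchy--Schwarz inequality, we get
\[
1-a_k\le U^2+\frac{(2U+V)(U+V)}{\gamma}\le\frac{9U^2+5V^2}{2\gamma}.
\]
Since $c_{j-1}\ge1/2$, we have $U^2\le8D\Lambda_k/\kappa$, so $9U^2/(2\gamma)\le\Lambda_k/16$. Also $5V^2/(2\gamma)\le5/(2K\gamma^3)\le\eta$.
\end{proof}

We can now prove the main result. It remains to control $c_k$, although the algorithm does not know the eigenvalues $\lambda_j$.

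\begin{theorem}\label{thm:main}
There is an absolute constant $c_*>0$ with the following property. Let Assumptions \ref{asm:path} and \ref{asm:rep} hold with
\begin{equation}\label{eq:acc}
\epsilon_0\le c_*\frac{\epsilon^4\Delta^6}{D^2M}.
\end{equation}
Run Algorithm \ref{alg} with the parameters in Table \ref{tab}. With probability at least $1-\delta$,
\[
\norm{w_k-\psi(k/K)}\le\epsilon\qquad\text{for all }k\le K .
\]
The algorithm makes
\[
O(K^2n)=O\big(B^2M^4D^6\Delta^{-22}\epsilon^{-12}\log(K/\delta)\big)
\]
row queries, with $O(D)$ feature evaluations and $O(Dd)$ operations per query. On the same event, the following hold.
\begin{enumerate}
\item[(1)] A round trip of length $K$ returns a configuration with probability at least $1/6$. Its conditional law is within $\epsilon$ of $\psi(1)^2$ in total variation.
\item[(2)] For every sparse real $O$ with $\norm{O}\le1$, including $O=H(1)$, the estimator $Y$ of Theorem \ref{thm:sample}(3) has variance at most $2$ and mean within $2\epsilon$ of $\ip{\psi(1)}{O\psi(1)}$.
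\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $h=1/(K\gamma^2)$. By Table \ref{tab}, $Mh\le1$, and $Mh^2$ is at least an absolute constant times $\epsilon^4\Delta^6/(D^2M)$. Choose $c_*$ so that \eqref{eq:acc} implies $\epsilon_0\le Mh^2\le h$.

We work on the event of Lemma \ref{lem:sgd}, where every stage has optimization error at most $\eta/(2K)$. If $c_{j-1}\le2$, then Lemma \ref{lem:comp} gives
\[
\min\Lc_j\le\log\lambda_j+360\kappa Mh^2\le\log\lambda_j+\frac{\eta}{2K},
\]
and consequently
\begin{equation}\label{eq:stage}
\tau_j+\kappa\ell_j\le\log\lambda_j+\eta/K .
\end{equation}
We claim that for every $k\le K$,
\begin{equation}\label{eq:ind}
1/2\le c_k\le2,\qquad\Lambda_k\le4\eta,\qquad\ip{w_k}{\psi_k}\ge1-3\eta .
\end{equation}
This is clear for $k=0$. Suppose that it holds below $k$. Then \eqref{eq:stage} holds for all $j\le k$, and summing it gives
\begin{equation}\label{eq:lower}
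\log c_k\ge\Lambda_k-\eta .
\end{equation}
Since $\tau_k\ge0$, the case $j=k$ of \eqref{eq:stage} also gives $\Lambda_k\le4\eta+\log3+\eta\le2$. Hence Lemma \ref{lem:track} applies. Together with Theorem \ref{thm:sample}(1), it yields
\begin{equation}\label{eq:upper}
1\ge\ip{w_k}{\psi_k}\ge c_k\big(1-\eta-\Lambda_k/16\big).
\end{equation}
Here $\eta+\Lambda_k/16\le1/4$. Thus $c_k\le4/3$ and $\log c_k\le2\eta+\Lambda_k/8$. Comparing with \eqref{eq:lower}, we find $\Lambda_k\le24\eta/7\le4\eta$ and $c_k\ge e^{-\eta}\ge1/2$. Substituting these bounds into \eqref{eq:upper} gives
\[
\ip{w_k}{\psi_k}\ge e^{-\eta}(1-5\eta/4)\ge1-3\eta .
\]
This proves \eqref{eq:ind}. Since $\norm{w_k}\le1$, we conclude that $\norm{w_k-\psi_k}^2\le6\eta\le\epsilon^2$.

Each of the $Kn$ iterations uses $O(K+D)=O(K)$ row queries. A final round trip succeeds with probability $\norm{w_K}^2/2\ge(1-3\eta)^2/2\ge1/6$, and its conditional law is $w_K^2/\norm{w_K}^2$. The total variation distance of this law from $\psi_K^2$ is at most the sine of the angle between $w_K$ and $\psi_K$, which is at most $\norm{w_K-\psi_K}$. This proves (1). Statement (2) follows from Theorem \ref{thm:sample}(3).
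\end{proof}

The number of iterations does not depend on $d$, and the algorithm needs only inner products of features. Theorem \ref{thm:main} therefore also gives a polynomial-time algorithm when $\log\Psi_\theta$ ranges over a ball in a reproducing kernel Hilbert space with an efficiently computable kernel. Note that the output is the product \eqref{eq:w}. We do not claim that any single $\Psi_{\theta_j}$ is accurate on configurations that the walkers never visit.

\section{Relaxing the assumptions}\label{sec:relax}

\subsection{General ansatzes}

Convexity was used only to minimize \eqref{eq:L}. Without it, we still obtain a reduction to empirical minimization. A neural network with $m$ bits of parameters corresponds to $|\mathcal C|\le2^m$ below.

\begin{theorem}\label{thm:general}
Let Assumption \ref{asm:path} hold, and let $\mathcal C$ be a known finite family of positive functions on $\X$. Suppose that for every $s$, some $\Psi\in\mathcal C$ satisfies
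\[
\big\|\Psi/\norm{\Psi}-\psi(s)\big\|\le c_*\epsilon^4\Delta^6/(2D^2).
\]
Then the accuracy, sampling and estimation guarantees of Theorem \ref{thm:main} are attained with
\[
\mathrm{poly}\big(D,\Delta^{-1},\epsilon^{-1},\log|\mathcal C|,\log\delta^{-1}\big)
\]
row queries. Apart from $K$ minimizations over $\mathcal C$ of an explicit empirical loss, the numbers of operations and of ansatz evaluations are also polynomial.
\end{theorem}

\begin{proof}
Use $f=\log(A_j\Psi/\Psi)$, and replace the hinge in \eqref{eq:L} by $\min\{2,[f-\tau]_+\}$. Theorem \ref{thm:sample} and Lemmas \ref{lem:cut} and \ref{lem:track} hold with the same proofs, and Lemma \ref{lem:comp} holds with $M=2$. Take $\gamma,\eta,\kappa$ and $K$ from Table \ref{tab} with this value of $M$.

Restrict $\tau$ to the multiples of $\eta/(4K)$ in $[0,2]$. Rounding $\log\lambda_j$ upward to this grid raises the objective by at most $\eta/(4K)$. By Theorem \ref{thm:sample}(2), one round trip gives an unbiased estimate of $\kappa\ell_j(\Psi,\tau)$ with values in $[0,36\kappa]$. It does so for all $(\Psi,\tau)$ at once, using $O(K)$ row queries. By Hoeffding's inequality and a union bound,
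\[
O\big((\kappa K/\eta)^2\log(|\mathcal C|K/(\eta\delta))\big)
\]
round trips make all these estimates accurate to $\eta/(8K)$, except with probability $\delta/K$. An empirical minimizer then satisfies \eqref{eq:stage} whenever $c_{j-1}\le2$. The rest of the proof of Theorem \ref{thm:main} is unchanged.
\end{proof}

Consequently, a superpolynomial query separation for gapped stoquastic evolution, such as those in \cite{hastings,ghv}, must pass through ground states that have no accurate description of polynomial length in any ansatz fixed independently of the oracle.

\subsection{Verifying a run}

Assumption \ref{asm:rep} is usually hard to check in advance. It can be replaced by a test after training.

\begin{corollary}\label{cor:verify}
Let Assumption \ref{asm:path} hold, and use Table \ref{tab} with any $M\ge1$. For arbitrary pairs $(\theta_j,\tau_j)$, the inequalities $\norm{w_K}\ge1-4\eta$ and $\Lambda_K\le8\eta$ imply $\norm{w_K-\psi(1)}\le2\epsilon$.
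\end{corollary}

\begin{proof}
By \eqref{eq:dom} and Theorem \ref{thm:sample}(1), $c_j\ge\norm{w_j}\ge\norm{w_K}\ge1-4\eta\ge1/2$ for all $j$. Lemma \ref{lem:track} gives $\ip{w_K}{\psi_K}\ge(1-4\eta)(1-3\eta/2)\ge1-6\eta$. Hence $\norm{w_K-\psi_K}^2\le12\eta\le4\epsilon^2$.
\end{proof}

The quantities $\norm{w_K}^2$ and $\ell_j$ are expectations of polynomially bounded functions of a round trip, so they can be estimated in polynomial time. By \eqref{eq:ind}, a successful run of Theorem \ref{thm:main} passes both tests with a margin of at least $\eta$. One may therefore enlarge the ansatz until the tests are passed.

\subsection{A single Hamiltonian without a gap}

Finally, we run Algorithm \ref{alg} with $A_j=2I-H$ at every stage, starting from a trial state $\psi_0$. The requirement on the ansatz is now pointwise but one-sided, and its error is amplified only by a constant factor.

\begin{theorem}\label{thm:single}
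Let $H$ satisfy Assumption \ref{asm:path}(1), with lowest eigenvalue $E_0$ and a nonnegative unit ground state $\psi$. Let $\psi_0$ be a nonnegative unit vector that is accessible as in Assumption \ref{asm:path}(3), with $\ip{\psi_0}{\psi}\ge\chi>0$. Let $\epsilon\in(0,1]$, and suppose that some $\theta\in\Theta$ satisfies $E_\theta(x)\ge E_0-\epsilon$ for all $x$. Then $E_0$ can be estimated to within $15\epsilon$, with probability at least $1-\delta$, in time
\[
\mathrm{poly}\big(B,D,d,\chi^{-1},\epsilon^{-1},\log\delta^{-1}\big).
\]
\end{theorem}

\begin{proof}
Put $\lambda=2-E_0$, $K=\lceil\epsilon^{-1}\log(2/\chi)\rceil$ and $\kappa=28800DK^2\chi^{-6}$. Choose $n$ so that the error in Lemma \ref{lem:sgd} is at most $\epsilon$. The given $\theta$ has zero hinge loss at $\tau=\log(\lambda+\epsilon)\le2$. Hence, with probability at least $1-\delta$,
\[
\tau_j+\kappa\ell_j\le\log\lambda+2\epsilon\qquad\text{for all }j\le K .
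\]
It follows that $\ell_j\le4/\kappa$ and $c_j\ge e^{-2\epsilon K}\ge\chi^2/30$. The bound $\norm{r_j}\le\sigma_j$ of Lemma \ref{lem:cut} does not use a gap, and it gives $\norm{r_j}\le\chi/(2K)$. Therefore
\[
1\ge\ip{w_K}{\psi}=c_K\Big(\ip{\psi_0}{\psi}-\sum_{j\le K}\ip{r_j}{\psi}\Big)\ge\frac{c_K\chi}{2}.
\]
Let $\bar\tau=K^{-1}\sum_j\tau_j$. Since $\log c_K=K(\log\lambda-\bar\tau)$, we obtain $\log\lambda-\epsilon\le\bar\tau\le\log\lambda+2\epsilon$. Both $\bar\tau$ and $\log\lambda$ lie in $[0,2]$, so $2-e^{\bar\tau}$ is within $2e^2\epsilon\le15\epsilon$ of $E_0$.
\end{proof}

Polynomial dependence on $\chi^{-1}$ is necessary. Both $H=0$ and $H=-e_ze_z^{\mathrm T}$ satisfy the hypotheses with $\theta=0$, the uniform trial state and $\chi=|\X|^{-1/2}$. Distinguishing them takes $\Omega(\chi^{-2})$ queries.

\section{Conclusions}

We have shown that, along gapped stoquastic paths, representability by an exponential family implies a classical polynomial-time algorithm for the ground state. A one-sided penalty on the local energy makes every stage convex. Round trips supply exact samples without any mixing hypothesis, and pointwise domination by the exact evolution keeps the errors from compounding. The result concerns Algorithm \ref{alg} rather than gradient descent on \eqref{eq:vmc}, and its exponents are far from practical.

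Three questions remain open. (1) The proof uses nonnegativity throughout, so it does not cover fermionic or other Hamiltonians with a sign problem. (2) We require inverse-polynomial accuracy in the whole state. It would be valuable to know whether a small error per site suffices for local observables. (3) Theorem \ref{thm:general} leaves the empirical minimization to an oracle, and one would like to identify the nonlinear architectures for which that step is efficient.

\end{document}
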